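\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\bb}{\boldsymbol{\beta}}
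\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title{A Short Proof of the TransFusion Error Bounds\\ for High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Sun, Liu and Li showed that their two-step TransFusion estimator borrows from $K$ source regressions at a rate that does not deteriorate under covariate shift. We give a short, self-contained proof of their error bounds for both steps. We bound the design from below through the $\ell_1$ norm of the prediction error instead of its squared $\ell_2$ norm. One exponential moment then controls both the noise and the design, and one deterministic inequality, applied twice, gives both bounds. The argument also removes a factor $K$ from the first-step remainder and weakens the sample size requirements. Two examples show that the original statements need conditions which the original proof uses but the statements omit.
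\end{abstract}

In high-dimensional transfer learning, a small target sample is supplemented by source samples whose regression coefficients and covariate distributions may both differ from those of the target. The TransFusion method of \citet{he2024} fits all tasks jointly under a fused $\ell_1$ penalty, averages the fitted coefficients, and then corrects the average on the target sample. The main result of that paper is an error bound for each of the two steps (its Theorems~1 and~2). Neither bound depends on how far apart the covariance matrices of the tasks are.

The original proof imports a restricted strong convexity (RSC) theorem for each task. It then places the error in a cone, converts the $K+1$ RSC inequalities into one for the averaged error, derives an $\ell_1$ bound by cases, and analyzes the second step by further cases. Much of this work reconciles quadratic inequalities for single tasks with a penalty that is a norm on all tasks together. This suggests a question:

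Can the design be compared \emph{directly} with the penalty, for \emph{all tasks at once}?

We show that it can, by the computation already needed for the noise. The consequences are as follows.\\[1ex]
\noindent$\bullet$ \textbf{An Elementary Design Bound.} A union bound over the vertices of the penalty's unit ball replaces the RSC theorem and its conversion. Our proof of the first-step bound uses no covering argument, no peeling and no random matrix theorem.\\[1ex]
\noindent$\bullet$ \textbf{One Inequality for Both Steps.} A single deterministic lemma gives the $\ell_2$ and $\ell_1$ errors together. The second step is the case $K=0$ of that lemma.\\[1ex]
\noindent$\bullet$ \textbf{Stronger Conclusions.} The first-step remainder shrinks by a factor $K$, and only the total sample size has to dominate $s\log p$, where $s$ is the sparsity and $p$ the dimension. The second step no longer needs each source sample to have size of order $K^2s\log p$.\\[1ex]

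\noindent{\bf Related Works:} The estimator and its rates are due to \citet{he2024}, and the tools we use are classical. Our contribution is the way the tools are combined for this problem.\\[1ex]
\noindent\textbf{Two-step transfer estimators} were studied by \citet{bastani2021}, \citet{li2022} and \citet{tian2023}. The closest later analysis we know is that of \citet{lim2026}, who extend TransFusion to multiple responses. They keep the sequence of a cone inequality, a curvature bound for the average, and a separate treatment of the second step. \citet{he2026} analyze a different fused estimator, which has an added constraint. From \citet{he2024} we keep the change of variables to contrasts and the use of the condition $a_k\ge 8n_S/N$ to pass from the target block to the average. The basic inequality is the usual one for the Lasso \citep{bickel2009,negahban2012}.\\[1ex]
\noindent\textbf{Lower bounds for random designs} enter the original proof through the RSC inequality of \citet{loh2012}. Bounding a quadratic form from below by a Lipschitz statistic is the idea of the small-ball method \citep{km2015,lecue2018}, which \citet{asiaee2018} applied to models with shared and group-specific parameters. \citet{plan2014} control the $\ell_1$ norm of a Gaussian embedding by symmetrization and contraction. We adapt that argument to the fused norm and to rows with different distributions, and we prove the special case of the contraction principle \citep[Theorem~4.12]{ledoux1991} that it needs.\\[1ex]

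\noindent{\bf Notation:} Throughout, $p\ge2$, $s\ge1$, and $\gamma\ge1$ is an arbitrary fixed tail exponent. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. A hypothesis $a\gg b$ means that $a/b$ exceeds a sufficiently large constant, which holds eventually if $b/a\to0$. Constants may depend on $\gamma$, on the constants in the assumptions and hypotheses, and on the tuning constants $c_0,c_1$. They do not depend on $p$, $s$, $K$, the coefficients or the sample sizes. The symbols $\vee$ and $\wedge$ denote maximum and minimum, $\ve_j$ is the $j$-th standard basis vector, and $\bv_S$ is the restriction of $\bv$ to the coordinates in $S$.

\section{Preliminaries}
Task $0$ is the target and tasks $1,\dots,K$ are the sources. We observe
\[
\by^{(k)}=\bX^{(k)}\bb^{(k)}+\be^{(k)},\qquad \bX^{(k)}\in\R^{n_k\times p},\qquad k=0,\dots,K,
\]
where $n_0=n_T$ and $n_k=n_S$ for $k\ge1$. The total sample size is $N=n_T+Kn_S$.\\[1ex]
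\textbf{Model Shift.} The coefficients satisfy $\|\bb^{(0)}\|_0\le s$ and $\|\bb^{(k)}-\bb^{(0)}\|_1\le h_k$. Put
\[
\bw=\sum_{k=0}^K\frac{n_k}{N}\bb^{(k)},\qquad \bar h=\frac{n_S}{N}\sum_{k=1}^Kh_k,\qquad \varepsilon_D=\|\bw-\bb^{(0)}\|_1\le\bar h .
\]
The number $\varepsilon_D$ is the source diversity measure of \citet{he2024}.\\[1ex]
\textbf{Covariate Shift.} The design distribution may change from task to task. We use the two assumptions of \citet{he2024}, with the constants named.

\begin{assumption}[Sub-Gaussian designs]\label{A1}
The $N$ rows of $\bX^{(0)},\dots,\bX^{(K)}$ are independent and centered. There are constants $c,\nu>0$ such that every row $\bx$ and every $\bv\in\R^p$ satisfy
\[
\E(\bx^\top\bv)^2\ge\|\bv\|_2^2/c,\qquad \E\exp(\bx^\top\bv)\le\exp(\nu^2\|\bv\|_2^2/2).
\]
\end{assumption}

\begin{assumption}[Gaussian random errors]\label{A2}
The $N$ noise variables are independent of one another and of the designs. Each is centered Gaussian with variance at most a constant $\sigma^2$.
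\end{assumption}

\section{Covariate-Shift Robust Error Bounds}
We state the bound for each step and compare it with the original. The proofs are in Appendices~\ref{app:thm} and~\ref{app:lem}.

\subsection{Step 1: Co-Training}
Given $\lambda_0>0$ and weights $a_k>0$, let $\lambda_k=a_k\lambda_0$ for $k\ge1$. For $\vb=(\vb^{(0)},\dots,\vb^{(K)})\in\R^{(K+1)p}$, the fused penalty is the norm
\[
\Pen(\vb)=\lambda_0\|\vb^{(0)}\|_1+\sum_{k=1}^K\lambda_k\|\vb^{(k)}-\vb^{(0)}\|_1 .
\]
The first step computes
\begin{equation}\label{obj}
\hat\bb\in\argmin_{\vb}\Big\{\frac1{2N}\sum_{k=0}^K\|\by^{(k)}-\bX^{(k)}\vb^{(k)}\|_2^2+\Pen(\vb)\Big\},\qquad \hat\bw=\sum_{k=0}^K\frac{n_k}{N}\hat\bb^{(k)}.
\end{equation}
All of our bounds hold simultaneously for every choice of minimizer.

\begin{theorem}\label{stepone}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $n_S\gtrsim\log p$ and $N\gg s\log p$. Take $\lambda_0=c_0\sqrt{\log p/N}$ with $c_0$ a large enough constant, and $a_k=8\sqrt{n_S/N}$. With probability at least $1-4(K+1)p^{-\gamma}$,
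\begin{align}
\|\hat\bw-\bw\|_2^2&\lesssim\frac{s\log p}{N}+(1+\tilde v_n)\,\bar h\sqrt{\frac{\log p}{n_S}},\label{rate1}\\
\|\hat\bw-\bb^{(0)}\|_2^2&\lesssim\frac{s\log p}{N}+(1+\tilde v_n)\,\bar h\sqrt{\frac{\log p}{n_S}}+\varepsilon_D^2,\label{rate1b}
\end{align}
where $\tilde v_n=\bar h\sqrt{\log p/n_S}$.
\end{theorem}

Theorem~1 of \citet{he2024} has the same tuning. It assumes $n_S\gg s\log p$, which implies both of our sample size conditions, and it has $v_n=K\tilde v_n$ in place of $\tilde v_n$. Its failure probability also contains a term that is exponentially small in $n_T$, whereas Theorem~\ref{stepone} asks nothing of $n_T$.

\begin{remark}[The failure probability]\label{rem:K}
Our failure probability has the form $O(p^{-c'})$ stated by \citet{he2024} whenever $K$ is at most a fixed power of $p$. The factor $K+1$ comes from a union bound over tasks. The proof of their Lemma~2 needs the same union bound but does not display the factor; \citet{lim2026} display it. Thus neither the original proof nor ours covers superpolynomial $K$, here or in Theorem~\ref{steptwo}. Appendix~\ref{app:K} shows that the first-step bound is false if $K$ is left unrestricted.
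\end{remark}

\subsection{Step 2: Local Debias}
The second step outputs $\hat\bw+\hat\bd$, where
\begin{equation}\label{debias}
\hat\bd\in\argmin_{\bd\in\R^p}\Big\{\frac1{2n_T}\|\by^{(0)}-\bX^{(0)}\hat\bw-\bX^{(0)}\bd\|_2^2+\tilde\lambda\|\bd\|_1\Big\}.
\end{equation}
As in the original, the tuning depends on the deterministic condition
\[
A:\qquad s\log p/n_S\ \ge\ \bar h\sqrt{\log p/n_T}.
\]

\begin{theorem}\label{steptwo}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $n_S\gtrsim n_T\gtrsim s\log p$, $n_S\gg Ks\log p$ and $\bar h\sqrt{\log p/n_T}\lesssim1$. For large enough constants $c_0$ and $c_1$, take $\tilde\lambda=c_1\sqrt{\log p/n_T}$ and
\[
(\lambda_0,a_k)=\begin{cases}\big(c_0\sqrt{\log p/N},\ 8\sqrt{n_S/N}\big)&\text{if $A$ holds},\\[.5ex] \big(c_0\sqrt{\log p/n_S},\ 8n_S/N\big)&\text{otherwise}.\end{cases}
\]
With probability at least $1-(4K+9)p^{-\gamma}$,
\begin{equation}\label{rate2}
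\|\hat\bw+\hat\bd-\bb^{(0)}\|_2^2\lesssim\frac{s\log p}{N}+\bar h\sqrt{\frac{\log p}{n_T}}.
\end{equation}
\end{theorem}

This is the bound of Theorem~2 of \citet{he2024}. Their condition $n_S\gtrsim K^2s\log p$ is not needed, and $\bar h\sqrt{\log p/n_T}$ need not tend to zero.

\begin{remark}[Source and target sample sizes]
The original statement does not list $n_S\gtrsim n_T$, but its proof invokes their Lemma~5, which assumes $n_S>n_T$. Appendix~\ref{app:n} shows that \eqref{rate2} is false if this condition is simply omitted.
\end{remark}

The same lemmas give the rate that \citet{he2024} compare with their minimax lower bound. That lower bound assumes $h_k\asymp\bar h$, and we work in the same regime. Their Corollary~1 is stated without this restriction, and we do not claim it in that generality.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{steptwo}, suppose that $\max_kh_k\lesssim\bar h$. Output the estimator of Theorem~\ref{stepone} if $\bar h\le\sqrt{\log p/n_T}$, and that of Theorem~\ref{steptwo} otherwise. With probability at least $1-(4K+9)p^{-\gamma}$, the squared $\ell_2$ error for $\bb^{(0)}$ is at most a constant times
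\[
\frac{s\log p}{N}+\Big(\bar h\sqrt{\frac{\log p}{n_T}}\Big)\wedge\bar h^2 .
\]
\end{corollary}

\subsection{Understanding the Simplification}
Let $\bu=\hat\bb-\bb$, let $\bar\bu=\hat\bw-\bw$, and let $\bX$ be the block-diagonal design. Adding up one RSC inequality per task leaves a remainder of order $N^{-1}\log p\,\sum_k\|\bu^{(k)}\|_1^2$. This must then be compared with $\Pen(\bu)$, which is the quantity that optimality controls. When $\bu$ is concentrated on one source, the remainder has order $(N/n_S)\Pen(\bu)^2$. That is the origin of the factor $K$ in $v_n$.

We use instead
\[
\kappa\|\bar\bu\|_2\le\frac1N\|\bX\bu\|_1+\frac12\Pen(\bu),
\]
with $\kappa>0$ a constant. The remainder is the penalty itself, so there is nothing to convert. Every term is homogeneous of degree one, so it is enough to prove the inequality on the unit ball of $\Pen$. On that ball, symmetrization reduces it to the noise bound, with random signs in the role of the noise. The lower eigenvalue bounds enter only through $\E|\bx^\top\bv|\ge\kappa\|\bv\|_2$, one row at a time, so the covariance matrices of different tasks are never compared.

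\section{Conclusion}
The first-step TransFusion bound follows from one exponential moment and one deterministic inequality. The second-step bound follows from the same two facts and a standard upper bound on the target design. For polynomially many sources, the factor $K$ in the original first-step remainder comes from the analysis and not from the estimator. We have not treated the distributed variant or the minimax lower bound.

\appendix

\section{Proof of Theorems}\label{app:thm}
Let $\bX=\operatorname{diag}(\bX^{(0)},\dots,\bX^{(K)})$, and stack the responses, coefficients and noise so that $\by=\bX\bb+\be$. For $\bu\in\R^{(K+1)p}$ write
\begin{equation}\label{avg}
\bar\bu=\sum_{k=0}^K\frac{n_k}{N}\bu^{(k)}=\bu^{(0)}+\frac{n_S}{N}\sum_{k=1}^K(\bu^{(k)}-\bu^{(0)}).
\end{equation}
The lemmas below allow $K=0$, in which case $N=n_T$, $\bar\bu=\bu$ and $\Pen=\lambda_0\|\cdot\|_1$. They are proved in Appendix~\ref{app:lem}.

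We use three textbook facts about a scalar variable $Z$ with $\E e^{\theta Z}\le e^{\theta^2\omega^2/2}$ for all real $\theta$ \citep[Chapter~2]{wainwright2019}:
\begin{equation}\label{subg}
\Prob(Z>t)\le e^{-t^2/(2\omega^2)}\ \ (t>0),\qquad \E Z^4\le16\omega^4,\qquad \E e^{Z^2/(4\omega^2)}\le\sqrt2 .
\end{equation}

\subsection{Proof of Theorem~\ref{stepone}}
The first lemma contains all of the probability needed for this theorem. Set $\kappa=c^{-3/2}/(4\nu^2)$.

\begin{lemma}[Noise and design]\label{lem:prob}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Put $m_0=N$ and $m_k=n_S$ for $k\ge1$. Suppose that $m_k\gtrsim\log p$ and $N\lambda_k\ge c_0\sqrt{m_k\log p}$ for $0\le k\le K$, with $c_0$ large enough. With probability at least $1-4(K+1)p^{-\gamma}$, every $\bu\in\R^{(K+1)p}$ satisfies
\begin{equation}\label{event}
\frac1N\be^\top\bX\bu\le\frac12\Pen(\bu)\qquad\text{and}\qquad \kappa\|\bar\bu\|_2\le\frac1N\|\bX\bu\|_1+\frac12\Pen(\bu).
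\end{equation}
\end{lemma}

The second lemma is deterministic. It allows a perturbation $\bze$ of the response, which will later carry the first-step error into the second step.

\begin{lemma}[Error bound]\label{lem:det}
Suppose that \eqref{event} holds for all $\bu$ and that $a_k\ge8n_S/N$ for $1\le k\le K$. Let $\by=\bX\bb+\be+\bze$ with arbitrary $\bb$ and $\bze$. For a set $S\subseteq\{1,\dots,p\}$ with $\lambda_0\sqrt{|S|}\le\kappa/16$, put
\[
H=\lambda_0\|\bb^{(0)}_{S^c}\|_1+\sum_{k=1}^K\lambda_k\|\bb^{(k)}-\bb^{(0)}\|_1+\frac{\|\bze\|_2^2}{N},\qquad R=|S|\lambda_0^2+H .
\]
For every minimizer $\hat\bb$ in \eqref{obj}, the error $\bu=\hat\bb-\bb$ satisfies
\[
\|\bar\bu\|_2^2\lesssim R+R^2\qquad\text{and}\qquad\lambda_0\|\bar\bu\|_1\lesssim R .
\]
\end{lemma}

The tuning in Theorem~\ref{stepone} gives $N\lambda_0=c_0\sqrt{N\log p}$ and, for $k\ge1$, $N\lambda_k=8c_0\sqrt{n_S\log p}$ and $a_k\ge8n_S/N$. So Lemma~\ref{lem:prob} applies. In Lemma~\ref{lem:det} take $\bze=\mathbf0$ and let $S$ be the support of $\bb^{(0)}$, which is allowed because $N\gg s\log p$. Then $\bar\bu=\hat\bw-\bw$ and
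\begin{equation}\label{Hbound}
H\le\sum_{k=1}^K\lambda_kh_k=8c_0\bar h\sqrt{\frac{\log p}{n_S}} .
\end{equation}
Since $s\lambda_0^2\lesssim1$, we have $R+R^2\lesssim s\lambda_0^2+H+H^2$, which proves \eqref{rate1}. The bound \eqref{rate1b} follows from $\|\bw-\bb^{(0)}\|_2\le\varepsilon_D$. \qed

\subsection{Proof of Theorem~\ref{steptwo}}
We need one more estimate, the standard upper bound for a sub-Gaussian design.

\begin{lemma}\label{lem:upper}
Let Assumption~\ref{A1} hold, with $n_T\gtrsim\log p$. With probability at least $1-p^{-\gamma}$, every $\bv\in\R^p$ satisfies $\|\bX^{(0)}\bv\|_2\lesssim\sqrt{n_T}\,\|\bv\|_2+\sqrt{\log p}\,\|\bv\|_1$.
\end{lemma}

Write $\bD=\hat\bw-\bw$, $\tau=\bar h\sqrt{\log p/n_T}$ and $r=s\log p/N+\tau$, so that $r\lesssim1$. Both tunings have $N\lambda_0\ge c_0\sqrt{N\log p}$ and, for $k\ge1$, $N\lambda_k=8c_0\sqrt{n_S\log p}$ and $a_k\ge8n_S/N$. Also $s\lambda_0^2\le c_0^2s\log p/n_S$ is small. Hence Lemmas~\ref{lem:prob} and~\ref{lem:det} apply as before, and \eqref{Hbound} holds. The definition of $A$ gives $s\lambda_0^2\lesssim r$, and $n_S\gtrsim n_T$ gives $H\lesssim\tau$. Therefore
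\[
\|\bD\|_2^2\lesssim r,\qquad \|\bD\|_1\lesssim s\lambda_0+\sum_{k=1}^Ka_kh_k=s\lambda_0+8\bar h\sqrt q,
\]
where $q=N/n_S$ if $A$ holds and $q=1$ otherwise. In both cases $q\tau\lesssim1$, since under $A$ we have $q\tau\lesssim Ks\log p/n_S$. Lemma~\ref{lem:upper} now yields
\[
\frac{\|\bX^{(0)}\bD\|_2^2}{n_T}\lesssim r+\frac{s\log p}{n_T}\,s\lambda_0^2+q\tau^2\lesssim r .
\]

Problem \eqref{debias} is problem \eqref{obj} with $K=0$, penalty level $\tilde\lambda$ and response
\[
\by^{(0)}-\bX^{(0)}\hat\bw=\bX^{(0)}(\bb^{(0)}-\bw)+\be^{(0)}-\bX^{(0)}\bD .
\]
Apply Lemmas~\ref{lem:prob} and~\ref{lem:det} to it with $S=\emptyset$ and $\bze=-\bX^{(0)}\bD$. This $\bze$ depends on the target data, which is harmless because Lemma~\ref{lem:det} is deterministic. Here $R\le\tilde\lambda\bar h+\|\bze\|_2^2/n_T\lesssim r$, so $\|\hat\bd-(\bb^{(0)}-\bw)\|_2^2\lesssim r$. Together with $\|\bD\|_2^2\lesssim r$, this proves \eqref{rate2}. The failure probabilities add up to at most $\{4(K+1)+1+4\}p^{-\gamma}$. \qed

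\subsection{Proof of Corollary~\ref{cor}}
Theorem~\ref{steptwo} covers $\bar h>\sqrt{\log p/n_T}$. Otherwise $h:=\max_kh_k\lesssim\bar h\lesssim1$. On the event of Lemma~\ref{lem:prob}, apply Lemma~\ref{lem:det} with $\bb$ replaced by $\vb=(\bb^{(0)},\dots,\bb^{(0)})$, with $\bze=\bX(\bb-\vb)$, and with $S$ the support of $\bb^{(0)}$. Then $\bar\bu=\hat\bw-\bb^{(0)}$ and $R\le s\lambda_0^2+\|\bze\|_2^2/N$. The entries of $\bze$ are independent and satisfy \eqref{subg} with $\omega=\nu h$ (they vanish if $h=0$). By Markov's inequality,
\[
\Prob(\|\bze\|_2^2>8\nu^2h^2N)\le2^{N/2}e^{-2N}\le p^{-\gamma}.
\]
Outside this event $R\lesssim s\log p/N+\bar h^2\lesssim1$, and the claim follows. \qed

\section{Proof of Technical Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:prob}}
Let $B=\{\bu:\Pen(\bu)\le1\}$ and $t=2(\gamma+2)\log p$, and define
\[
D_1=\sup_{\bu\in B}\frac{\be^\top\bX\bu}{N},\qquad D_2=\sup_{\bu\in B}\frac{\E\|\bX\bu\|_1-\|\bX\bu\|_1}{N}.
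\]
For a row $\bx$ and $Z=\bx^\top\bv$ with $\bv\neq\mathbf0$, H\"older's inequality and \eqref{subg} give $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\kappa\|\bv\|_2$. Hence
\[
\frac1N\E\|\bX\bu\|_1\ge\kappa\sum_{k=0}^K\frac{n_k}{N}\|\bu^{(k)}\|_2\ge\kappa\|\bar\bu\|_2 .
\]
By homogeneity, \eqref{event} holds whenever $D_1\vee D_2\le1/2$. By Markov's inequality, it is therefore enough to show that $\E e^{tD_1}$ and $\E e^{tD_2}$ are at most $2(K+1)p^2$.

\paragraph{The noise.} Let $\boldsymbol\xi$ be a vector of $N$ independent uniform signs, independent of everything else, and let $\boldsymbol\eta$ be either $\be$ or $2\boldsymbol\xi$. Put $M=\nu(\sigma\vee2)$. Every design entry $x$ satisfies
\begin{equation}\label{mgf}
\E e^{\theta\eta_ix}\le\E e^{\theta^2\nu^2\eta_i^2/2}\le e^{M^2\theta^2}\qquad\text{if }M^2\theta^2\le1/2 .
\end{equation}
In the Gaussian case the last step uses $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$.

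In the coordinates $\bu^{(0)},\bu^{(1)}-\bu^{(0)},\dots,\bu^{(K)}-\bu^{(0)}$, the set $B$ is a weighted $\ell_1$ ball with $2(K+1)p$ vertices. A vertex of type $0$ has $\pm\ve_j/\lambda_0$ repeated in every block. A vertex of type $k\ge1$ has $\pm\ve_j/\lambda_k$ in block $k$ and zeros elsewhere. At a vertex of type $k\ge0$, the quantity $t\boldsymbol\eta^\top\bX\bu/N$ is thus a sum of $m_k$ independent terms $\theta\eta_ix$ with $|\theta|=t/(N\lambda_k)$. For $c_0$ large enough,
\[
m_kM^2\theta^2\le4(\gamma+2)^2M^2c_0^{-2}\log p\le(\log p)\wedge(m_k/2).
\]
So \eqref{mgf} applies, and the exponential moment at each vertex is at most $p$. A linear function attains its maximum over $B$ at a vertex, and therefore
\begin{equation}\label{vertex}
\E\sup_{\bu\in B}\exp\Big(\frac tN\boldsymbol\eta^\top\bX\bu\Big)\le2(K+1)p^2 .
\end{equation}
With $\boldsymbol\eta=\be$ this is the bound for $D_1$.

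\paragraph{The design.} Let $\bX'$ be an independent copy of $\bX$. Then
\begin{align*}
\E e^{tD_2}&\le\E\sup_{\bu\in B}\exp\Big(\frac tN\sum_{i=1}^N\xi_i\big(|(\bX'\bu)_i|-|(\bX\bu)_i|\big)\Big)\\
&\le\E\sup_{\bu\in B}\exp\Big(\frac{2t}N\sum_{i=1}^N\xi_i|(\bX\bu)_i|\Big)
\le\E\sup_{\bu\in B}\exp\Big(\frac{2t}N\sum_{i=1}^N\xi_i(\bX\bu)_i\Big).
\end{align*}
The first step uses Jensen's inequality and the fact that swapping the $i$-th rows of $\bX$ and $\bX'$ preserves their joint law. The second uses $e^{a+b}\le(e^{2a}+e^{2b})/2$ and the symmetry of $\boldsymbol\xi$. For the third, any two bounded functions $f,g$ on $B$ satisfy
\[
\sup e^{f+|g|}+\sup e^{f-|g|}\le\sup e^{f+g}+\sup e^{f-g}.
\]
Indeed, the first term on the left equals the larger of the two terms on the right, and the second is at most the smaller. Conditionally on $\bX$ and the other signs, this removes the absolute value next to $\xi_i$. We do so for $i=1,\dots,N$ in turn. The bound for $D_2$ is now \eqref{vertex} with $\boldsymbol\eta=2\boldsymbol\xi$. \qed

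\subsection{Proof of Lemma~\ref{lem:det}}
Put $\rho=\lambda_0\sqrt{|S|}$ and $Q=\|\bX\bu\|_2^2/N+\Pen(\bu)$. Comparing the objective at $\hat\bb$ and at $\bb$ gives
\[
\frac1{2N}\|\bX\bu\|_2^2\le\frac1N(\be+\bze)^\top\bX\bu+\Pen(\bb)-\Pen(\bb+\bu).
\]
Bound the noise term by \eqref{event}, and use $\bze^\top\bX\bu\le\|\bze\|_2^2+\|\bX\bu\|_2^2/4$. To each coordinate of the penalty apply the scalar inequality $|b|-|b+u|\le2(|b|\wedge|u|)-|u|$. The result is
\[
\frac1{4N}\|\bX\bu\|_2^2+\frac12\Pen(\bu)\le2\lambda_0\|\bu^{(0)}_S\|_1+2H .
\]
By \eqref{avg} and $a_k\ge8n_S/N$, we have $\lambda_0\|\bu^{(0)}-\bar\bu\|_1\le\Pen(\bu)/8$. Hence $\lambda_0\|\bu^{(0)}_S\|_1\le\rho\|\bar\bu\|_2+\Pen(\bu)/8$, which gives the first of the two inequalities
\begin{equation}\label{pair}
Q\le8\rho\|\bar\bu\|_2+8H,\qquad \kappa\|\bar\bu\|_2\le\sqrt Q+Q/2 .
\end{equation}
The second is \eqref{event} combined with $\|\bX\bu\|_1\le\sqrt N\|\bX\bu\|_2$. Substituting it into the first and using $\rho\le\kappa/16$, we get
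\[
Q\le\frac{8\rho}{\kappa}\sqrt Q+\frac Q4+8H\le\frac Q2+\frac{64\rho^2}{\kappa^2}+8H .
\]
Thus $Q\lesssim R$. The $\ell_2$ bound follows from \eqref{pair}. The $\ell_1$ bound follows from $\lambda_0\|\bar\bu\|_1\le\Pen(\bu)\le Q$, where we use \eqref{avg} again. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}
We combine the usual net argument \citep[Section~4.4]{vershynin2018} with a split into large and small coordinates, as in \citet{candes2006}. Let $m=\lceil n_T/\log p\rceil\wedge p$, and let $W$ be the largest operator norm of a submatrix $\bX^{(0)}_J$ formed by $m$ columns. The unit sphere of $\R^d$ has a $1/4$-net with at most $9^d$ points. The norm of $\bX^{(0)}_J$ is at most twice the maximum of $\bz^\top\bX^{(0)}_J\bz'$ over such nets in $\R^{n_T}$ and $\R^m$. Each of these variables satisfies \eqref{subg} with $\omega=\nu$, so
\[
\Prob(W>2t)\le p^m\,9^{n_T+m}\,e^{-t^2/(2\nu^2)}.
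\]
Since $m\log p\lesssim n_T$, we have $W\lesssim\sqrt{n_T}$ with probability at least $1-p^{-\gamma}$.

For a unit vector $\bz$, the $m$ entries of $\bg=(\bX^{(0)})^\top\bz$ with largest modulus have $\ell_2$ norm at most $W$. If other entries exist, then $m\ge n_T/\log p$ and each of them has modulus at most $W/\sqrt m$. Therefore
\[
\bz^\top\bX^{(0)}\bv=\bg^\top\bv\le W\|\bv\|_2+W\sqrt{\log p/n_T}\,\|\bv\|_1 .
\]
Taking the supremum over $\bz$ proves the lemma. \qed

\section{Impact of the Task Number and the Target Sample Size}
The two examples below are not used in the proofs. They show that the statements of \citet{he2024} need some restriction on $K$ and on $n_T/n_S$. They do not locate the exact thresholds.

\subsection{An Unrestricted Number of Sources}\label{app:K}
Fix $p$, $n_S$, $n_T$ and $c_0$, as large as desired, and let $K\to\infty$. Take $\bb^{(k)}=\ve_1$ for all $k$, independent uniform signs as design entries, and standard normal noise. Then $s=1$ and $\bar h=0$, so the claimed first-step bound is $\log p/N\to0$.

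Let $\mu=8c_0\sqrt{\log p/n_S}$, and let $g_k$ be the mean of the entries of $\be^{(k)}$. Let $G_\pm$ be the set of sources whose design entries all equal $1$ and for which $\pm g_k\ge\mu+1$. By the law of large numbers there is an $\alpha>0$, not depending on $K$, such that $|G_+|\wedge|G_-|\ge\alpha K$ with probability tending to one.

Take any minimizer and put $d_k=g_k-\mathbf1^\top(\hat\bb^{(0)}-\ve_1)$. On one of the two sets, call it $G$, all $d_k$ have the same sign and $|d_k|\ge\mu+1$. With $\hat\bb^{(0)}$ fixed, the contrast $\bd$ of a source $k\in G$ enters the objective only through
\[
\frac{n_S}{N}\Big\{\frac12(d_k-\mathbf1^\top\bd)^2+\mu\|\bd\|_1\Big\}.
\]
This is minimized by $\operatorname{sgn}(d_k)(|d_k|-\mu)\ve_j$ for every $j$. Choosing $j=1$ throughout $G$, and then $j=2$, gives two minimizers whose values of $\hat\bw$ are at least $\alpha Kn_S/N\to\alpha$ apart. One of them violates the bound.

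\subsection{A Target Sample Much Larger than Each Source Sample}\label{app:n}
Fix $c_0,c_1>0$ and a large integer $m$. Let $K=64m$, $n_T=Kn_S$, $p=n_T^2$ and $s=1$, let the noise variance be $1/n_S$, and let $n_S\to\infty$. Put
\[
\lambda=c_0\sqrt{\frac{\log p}{N}},\qquad \vd=\sqrt K\,\ve_1,\qquad \bv=\frac1{\sqrt m}\sum_{j=2}^{m+1}\ve_j,\qquad \bF=\frac12(\ve_1\bv^\top+\bv\ve_1^\top).
\]
Take $\bb^{(0)}=\mathbf0$, and take $\bb^{(k)}=\lambda\vd$ and $h_k=\sqrt K\lambda$ for $k\ge1$. Use Gaussian designs with covariance $\bI-\bF$ for the target and $\bI+\bF$ for the sources. All eigenvalues lie in $[1/2,3/2]$, and every hypothesis listed in Theorem~2 of \citet{he2024} holds. The right side of \eqref{rate2} has order $\sqrt K\lambda^2$, while $\log p/n_S\asymp K\lambda^2$. So $A$ holds for large $m$, and $\lambda_0=\lambda$.

First restrict both steps to the first $m+1$ features. Rescale the coefficients by $\lambda$ and the objective by $\lambda^2$, and drop an additive constant. The penalty in \eqref{obj} is then fixed, and the coefficients of the quadratic part converge in probability. The limiting objective is
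\[
\frac14\vb_0^\top(\bI-\bF)\vb_0+\frac1{4K}\sum_{k=1}^K(\vb_k-\vd)^\top(\bI+\bF)(\vb_k-\vd)+\|\vb_0\|_1+\frac8{\sqrt{2K}}\sum_{k=1}^K\|\vb_k-\vb_0\|_1 .
\]
It is strongly convex, so the minimizers converge too. In the limit every block equals $\vb=(4\sqrt m-1,1,\dots,1)^\top$, because this point satisfies the optimality conditions
\[
\vb-\tfrac12(\bI+\bF)\vd+\mathbf1=\mathbf0,\qquad \|(\bI+\bF)(\vb-\vd)\|_\infty\le3\sqrt K\le8\sqrt{2K}.
\]
In the same way, $(\hat\bw+\hat\bd)/\lambda$ converges to the minimizer $\bz$ of $\frac12\bz^\top(\bI-\bF)\bz+\mu\|\bz-\vb\|_1$, where now $\mu=\sqrt2c_1/c_0$. For $2\le j\le m+1$, optimality gives either $z_j=1$ or $|((\bI-\bF)\bz)_j|=\mu$. Hence $m\le\{1+9/(4\mu^2)\}\|\bz\|_2^2$.

The residuals of these restricted fits have norm $o_P(\sqrt{n_S})$ and are independent of the remaining design columns. Their inner products with those columns are therefore uniformly $o_P(\sqrt{n_S\log p})$, which is below the thresholds $N\lambda_0$, $N\lambda_k$ and $n_T\tilde\lambda$. With probability tending to one, the restricted solutions padded with zeros thus solve the full problems. Their squared error is at least of order $K\lambda^2$. This exceeds the right side of \eqref{rate2} by a factor of order $\sqrt K$, and $K$ can be arbitrarily large.

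\end{document}
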